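# On the Necessity and Optimality of Plug-in Classifiers for Non-decomposable Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan, Vaish and Agarwal (2014) showed that estimating class probabilities and then tuning a threshold is sufficient for consistency under many non-decomposable performance measures. We ask whether it is also necessary, or whether a direct method can do better.

For the arithmetic, geometric and harmonic means of the true positive rate (TPR) and true negative rate (TNR), we prove a converse that preserves rates. On any family of distributions closed under reweighting of the instances, every learning algorithm can be converted, with polynomial overhead, into a plug-in algorithm with the same worst-case regret up to logarithmic factors. Here regret is scaled by the product of the class priors, ties are randomized, and the rate is any regular rate no faster than $n^{-1/2}$. The same probability estimate serves all Lipschitz monotone functions of TPR and TNR at once. For every class of class probability functions on a countable domain, with arbitrary marginals, we also determine the common minimax exponent of the three means, capped at $1/2$.

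We then characterize the continuous monotone functions of TPR and TNR for which uniform learnability forces uniform estimation of class probabilities. The F-measure behaves differently: under arbitrary marginals, it is uniformly learnable exactly when class probabilities can be estimated below an explicit cut-off.

## 1 Introduction

There are two common ways to optimize a non-decomposable performance measure. Direct methods, such as SVM$^{\text{perf}}$ [23], aim at the measure itself. Plug-in methods estimate the class probability $\eta(x)=\mathbf P(y=1\mid x)$ and tune a threshold on held-out data. Narasimhan, Vaish and Agarwal [1] proved, under continuity assumptions, that plug-in methods are consistent whenever the estimate is $L_1$-consistent. They also found them competitive with SVM$^{\text{perf}}$ in experiments.

Their theorem leaves a basic objection unanswered. An optimal classifier uses one level set of $\eta$, so estimating all of $\eta$ appears to be a needlessly hard problem. For accuracy the objection is correct. If we know only that $\eta\ge 1/2$, classification is trivial and uniform estimation is impossible.

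In this paper we show that the objection fails for several standard measures. Their optimal threshold moves with the distribution of the instances. Running a learner again on the instances that it placed in one class therefore reveals a new level set of $\eta$. We show that logarithmically many rounds reveal all levels, and that the errors only add along one path of the resulting tree. Our contributions are as follows (see Table 1).

- **A converse that preserves rates (Theorem 1).** On a family closed under reweighting, any learner for the AM, G-Mean or H-Mean with a regular rate yields a plug-in algorithm with that rate, up to logarithmic factors. This needs no smoothness or capacity assumption.
- **The minimax exponent of every class (Theorem 7).** On a countable domain with arbitrary marginals, the exponent (capped at $1/2$) is $1/(2+\lambda)$, where $\lambda$ is the growth rate of a variance-weighted shattering dimension.
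- **The limits of the converse (Theorems 10 and 12).** We determine the continuous monotone functions of TPR and TNR for which estimation is necessary. For the F$_\beta$-measure under arbitrary marginals, we determine which part of $\eta$ must be estimated.

Table 1: Results on families closed under reweighting, with $u=\mathrm{TPR}$ and $v=\mathrm{TNR}$. "Bounded" means that $\eta$ is bounded away from 0 and 1. The last column refers to rates $n^{-\alpha}$ with $0<\alpha\le1/2$.

| Measure | Definition | Learnability forces $L_1$ estimation? | Loss in rate from using a plug-in |
|---|---|---|---|
| AM | $(u+v)/2$ | Yes | Logarithmic factors |
| G-Mean | $\sqrt{uv}$ | Yes | Logarithmic factors; constant if bounded |
| H-Mean | $2uv/(u+v)$ | Yes | Logarithmic factors; constant if bounded |
| Q-Mean | $1-\frac{(1-u)^2+(1-v)^2}{2}$ | Yes | Constant if bounded |
| F$_\beta$ | See Section 6 | No (see Theorem 12) | Not studied |
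| G-TP/PR | $\sqrt{\mathrm{TPR}\cdot\mathrm{Prec}}$ | No | Not studied |

**Related Work.** Most theory for these measures runs in the other direction, from probability estimation or cost-sensitive learning to the measure [1–5]. Rates for plug-in rules appear in [6–9], and we use the randomized thresholds of [8]. For accuracy, plug-in rules are known to be minimax optimal on suitable nonparametric classes [10, 11]. Kearns and Schapire [12] distinguished learning a decision rule from learning a model of probability.

Several reductions to probability estimation are known. Probing [13] reweights examples by their labels, which changes $\eta$ and so can leave the family on which the learner works. The closest result is Kalai's [14] boosting of correlation learners into probability estimators; see also [15]. It gives the qualitative converse for the AM with a polynomial loss, and we adapt its variance argument in Theorem 10(a). For the AM, our tree is essentially the TreeRank procedure of Clémençon and Vayatis [16], whose statistical analysis assumes a smooth ROC curve and deteriorates with depth. Isotonic calibration of a ranking was analyzed in [17]. To our knowledge, the preservation of rates and the treatment of nonlinear measures are new.

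Our dimension is a weighted form of the $V_\gamma$ dimension of [18]. Lower bounds from shattering go back to [12, 19]. We use a lemma on partial concepts from [20]; such concepts were applied to real-valued problems in [21].

**Organization.** Section 2 fixes the setting and Section 3 gives the reduction. Section 4 applies it to the four means and derives the minimax exponent. Section 5 treats general monotone measures, and Section 6 treats the F$_\beta$-measure. All lemmas are proved in the Appendix.

## 2 Preliminaries

**Problem Setup.** Examples are drawn iid from a distribution $D$ on $\mathcal X\times\{0,1\}$, with class probability $\eta$ and prior $p=\mathbf E\eta$. A classifier $h:\mathcal X\to[0,1]$ gives the probability of predicting 1. All functions and algorithms are assumed measurable. We have
$$\mathrm{TPR}_D[h]=\frac{\mathbf E[\eta h]}{p},\qquad \mathrm{TNR}_D[h]=\frac{\mathbf E[(1-\eta)(1-h)]}{1-p}.$$
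A pair $(u,v)$ of this form is *attainable* under $D$. The attainable pairs form a convex set.

**Performance measures.** A *monotone measure* is a continuous $\Psi:[0,1]^2\to\mathbb R$ that is nondecreasing in each argument. Write $\mathcal P^\Psi_D[h]=\Psi(\mathrm{TPR}_D[h],\mathrm{TNR}_D[h])$, and let $\mathcal P^{\Psi,*}_D$ be its supremum over all classifiers. The *scaled regret* is
$$R^\Psi_D[h]=p(1-p)\big(\mathcal P^{\Psi,*}_D-\mathcal P^\Psi_D[h]\big),$$
taken to be 0 if $p\in\{0,1\}$. The scaling lets a single bound cover arbitrarily rare classes. We use the same definition for F$_\beta$ and G-TP/PR.

The best value that can be reached without looking at $x$ is
$$\Psi_0=\max_{u\in[0,1]}\Psi(u,1-u).$$
Let $J[h]=\mathrm{TPR}[h]+\mathrm{TNR}[h]-1$ and $J^*=\max_hJ[h]$. As in [3],
$$\mathbf E[(\eta-p)h]=p(1-p)J[h],\qquad I_D:=\mathbf E(\eta-p)^+=p(1-p)J^*.\tag{1}$$

**Models.** For $w:\mathcal X\to[0,1]$ with $\mathbf Ew>0$, let $D_w$ have density $w(x)/\mathbf Ew$ with respect to $D$. This changes the marginal and keeps $\eta$. A *model* is a family $\mathcal D$ closed under all maps $D\mapsto D_w$.

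The main example is $\mathcal D(\mathcal F)$, the family of all distributions whose class probability lies in a class $\mathcal F$. On $\mathbb R^d$, its members whose marginals have a density also form a model. Families defined by a lower bound on the density are generally not models.

**Rates.** A learner has *$\Psi$-rate $r$* on $\mathcal D$ if, for all $D\in\mathcal D$ and $n\ge1$, its output on $n$ examples satisfies $R^\Psi_D\le r(n)$ with probability at least $2/3$. The model is *$\Psi$-learnable* if some learner has a rate tending to 0. It is *$L_1$-estimable* if, for each $\epsilon>0$, some estimator with a fixed sample size achieves $\mathbf E|\widehat\eta-\eta|\le\epsilon$ with probability at least $1-\epsilon$ for all $D\in\mathcal D$.

A rate $r:(0,\infty)\to(0,\infty)$ is *regular* if:

- it is nonincreasing, and constant on $(0,1]$;
- $x\,r(x)$ is nondecreasing;
- $r(x)\ge x^{-1/2}$ for $x\ge1$.

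An example is $A\max(x,1)^{-\alpha}$ with $A\ge1$ and $0<\alpha\le1/2$.

**Cost-sensitive regret.** For $c\in[0,1]$, let
$$\mathrm{reg}_c[h]=\mathbf E\big[(\eta-c)^+(1-h)+(c-\eta)^+h\big]=\mathbf E(\eta-c)^+-\mathbf E[(\eta-c)h].$$
This is affine in $h$ and 1-Lipschitz in $c$. In the spirit of [25], we judge an estimate $\widehat\eta:\mathcal X\to[0,1]$ by its worst threshold:
$$U_D[\widehat\eta]=\sup_{c\in[0,1]}\mathrm{reg}_c[\mathbf 1(\widehat\eta>c)].$$
An instance contributes $|\eta-c|$ when $c$ lies between $\eta$ and $\widehat\eta$, and nothing otherwise. Integrating over $c$ for the first inequality gives
$$\tfrac12\mathbf E(\widehat\eta-\eta)^2\le U_D[\widehat\eta]\le\mathbf E|\widehat\eta-\eta|.\tag{2}$$

**Plug-in algorithms.** We use the algorithm of [1] with randomized ties. Undefined empirical ratios are set to 0.

> **Algorithm 1** Plug-in rule for a measure $\Phi$
>
> 1. **Input:** independent samples $S_1,S_2$, each of size $n$.
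> 2. Learn an estimate $\widehat\eta$ from $S_1$.
> 3. **Output:** among the rules $\mathbf 1(\widehat\eta>c)+\pi\mathbf 1(\widehat\eta=c)$ with $c\in[0,1]$ and $\pi\in\{0,\frac1n,\dots,1\}$, one with the largest empirical value of $\Phi$ on $S_2$.

## 3 A Generic Reduction from Any Learner to a Plug-in Algorithm

**Assumption A.** A monotone measure $\Psi$ satisfies Assumption A on $\mathcal D$ if there are constants $0<\kappa\le1\le L$ such that the following hold.

- **(A1)** For some $\psi<\Psi_0$, the function $\Psi^+=\max(\Psi,\psi)$ is $L$-Lipschitz in the $\ell_1$ norm.
- **(A2)** If $(u,v)\le(u',v')$ are attainable under the same $D\in\mathcal D$ and $\Psi(u,v)\ge\Psi_0$, then $\Psi(u',v')\ge\Psi(u,v)+\kappa(u'-u+v'-v)$.
- **(A3)** $\Psi(u_0,1-u_0)=\Psi_0$ for some $u_0\in(0,1)$.

The first two are regularity conditions, and concavity is not required. The third says that when the features are useless, tossing a coin is at least as good as always predicting one label. Put
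$$s=\min(u_0,1-u_0),\qquad \theta=\frac{\kappa s}{2L}.$$

The estimator grows an ordered binary tree. A *cell* is a function $w:\mathcal X\to[0,1]$, and the root is $w\equiv1$. Splitting $w$ by a classifier $h$ creates the left child $wh$ and the right child $w(1-h)$. An example is routed left with probability $h(x)$, so it reaches cell $w$ with probability $w(x)$.

> **Algorithm 2** Probability estimation from a $\Psi$-learner $\mathcal A$
>
> 1. **Input:** $n$ examples and a confidence parameter $\delta$. Set $K=\lceil(2/\theta)\ln n\rceil$ and $t_k=k+\lceil\ln(40/\delta)\rceil$.
> 2. For $k=0,\dots,K-1$, route $n_k=\lfloor n/(4(k+1)^2)\rfloor$ fresh examples through the tree. For each cell at depth $k$, let $N$ be the number that reach it, and let $j=\lfloor N/(2t_k)\rfloor$.
>    - If $j=0$, the cell remains a leaf.
>    - Otherwise, run $\mathcal A$ on $t_k$ disjoint groups of $j$ of these examples. Split the cell by the output with the best empirical $\Psi$ on the remaining ones.
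> 3. Let $w_1,\dots,w_M$ be the leaves from left to right. Route $\lfloor n/2\rfloor$ fresh examples, and let $Z$ denote the index of the leaf reached.
> 4. Let $j(c)$ be the smallest $j\in\{0,\dots,M\}$ that maximizes the empirical mean of $(y-c)\mathbf 1(Z\le j)$. Give leaf $i$ the value $z_i=\sup\{c\in[0,1]:j(c)\ge i\}$, with $\sup\emptyset=0$.
> 5. **Output:** $\widehat\eta(x)$, the lower median of the distribution with mass $w_i(x)$ at $z_i$.

Step 4 is isotonic regression. The learner is called on disjoint subsamples of total size at most $n/2$. The remaining work consists of polynomially many arithmetic operations and evaluations of $\Psi$ and of the returned classifiers.

**Theorem 1 (Every learner yields a plug-in algorithm).** Let $\Psi$ satisfy Assumption A on a model $\mathcal D$, and let $\mathcal A$ have a regular $\Psi$-rate $r$ on $\mathcal D$. Let $D\in\mathcal D$, $n\ge2$ and $0<\delta\le1/3$. With probability at least $1-\delta$, Algorithm 2 returns $\widehat\eta$ with $U_D[\widehat\eta]\le\epsilon_n$, where $\epsilon_n$ can be taken as follows.

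**(a)** In general, $\epsilon_n=C\ell\,r(n/\ell^3)\le C\ell^4r(n)$, where $\ell=\ln(n/\delta)$ and $C$ depends only on $\kappa,L,s$.

**(b)** Suppose also that $\max\{\Psi(1,0),\Psi(0,1)\}<\Psi_0$, that $\eta\in[b,1-b]$ for some $b>0$, and that $x^\alpha r(x)$ is nondecreasing for some $\alpha\in(0,1)$. Then $\epsilon_n=C\,r(n/\ln(1/\delta))$, where $C$ also depends on $\Psi,b,\alpha$.

In both cases $\mathbf E|\widehat\eta-\eta|\le\sqrt{2\epsilon_n}$ on this event. Moreover, with probability at least $1-2\delta$, Algorithm 1 with this estimate has $R^\Phi_D\le C_\Phi\epsilon_n$ simultaneously for all monotone measures $\Phi$ satisfying (A1) and for all F$_\beta$-measures.

The proof uses four lemmas. The first shows that $U_D$ controls the plug-in rule.

**Lemma 2 (Regret of the plug-in rule).** Fix $\widehat\eta$ and $\delta\le1/3$. With probability at least $1-\delta$ over $S_2$, the output of Algorithm 1 satisfies
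$$R^\Phi_D\le C_\Phi\Big(U_D[\widehat\eta]+\sqrt{\ln(1/\delta)/n}\Big)$$
for all $\Phi$ as in Theorem 1.

The second lemma draws two conclusions from a small $\Psi$-regret. The classifier captures a fixed fraction of the available correlation, and it is close to *some* level set of $\eta$. The algorithm never needs to know which level.

**Lemma 3 (One split).** Under Assumption A, let $D\in\mathcal D$ have $0<p<1$. Let $h$ have TPR $u$ and TNR $v$, and suppose that
$$p(1-p)\big(\mathcal P_D^{\Psi,*}-\Psi^+(u,v)\big)\le e,\qquad I_D>\frac{2e}{\kappa s}.$$
Then $\Psi(u,v)>\Psi_0$, and

1. $\mathbf E[(\eta-p)h]\ge\theta I_D$;
2. $\mathrm{reg}_{c_0}[h]\le2e/\kappa$ for some $c_0\in[0,1]$.

For a cell $w$, write $m(w)=\mathbf Ew$ and let $p_w$ be the prior of $D_w$. Put $\nu_k=n/(64(k+1)^2t_k)$.

**Lemma 4 (All splits are accurate).** In the setting of Theorem 1, the following holds with probability at least $1-\delta/2$. Every cell $w$ at depth $k<K$ with $m(w)\nu_k\ge1$ and $0<p_w<1$ is split. The TPR $u$ and TNR $v$ of its classifier under $D_w$ satisfy
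$$p_w(1-p_w)\big(\mathcal P^{\Psi,*}_{D_w}-\Psi^+(u,v)\big)\le(1+4L)\,r\big(m(w)\nu_k\big).$$

**Lemma 5 (Calibration).** Fix the tree, and let $\Delta=\sup_c\min_{0\le j\le M}\mathrm{reg}_c[w_1+\dots+w_j]$. With probability at least $1-\delta/2$, we have $U_D[\widehat\eta]\le2\Delta+C\sqrt{\ln(1/\delta)/n}$.

*Proof of Theorem 1.* We work on the event of Lemma 4 and bound $\Delta$. For a cell $w$ of mass $m>0$ at depth $k$, define
$$I(w)=\mathbf E[w(\eta-p_w)^+]=mI_{D_w},\qquad e(w)=(1+4L)\,m\,r(m\nu_k).$$
Set both to 0 if $m=0$. Call $w$ *active* if $k<K$ and $I(w)>2e(w)/(\kappa s)$.

If $m\nu_k<1$, then $e(w)\ge m\ge I(w)$. If $p_w\in\{0,1\}$, then $I(w)=0$. So Lemma 4 covers every active cell, and Lemma 3 applies to its split under $D_w$.

*Step 1: active splits reduce the variation of $\eta$ geometrically.* For independent instances $x,x'$, let
$$G(w)=\mathbf E\big[w(x)w(x')\,|\eta(x)-\eta(x')|\big].$$
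Since $\mathbf E[w|\eta-p_w|]=2I(w)$, Jensen's inequality and the triangle inequality give
$$2mI(w)\le G(w)\le4mI(w).$$
Let $w$ be active, with left child $w'$ and right child $w''$. Then
$$
\begin{aligned}
G(w)-G(w')-G(w'')&\ge2\,\mathbf E\big[w'(x)w''(x')(\eta(x)-\eta(x'))\big]\\
&=2m\,\mathbf E[w'(\eta-p_w)]\\
&\ge2m\theta I(w)\ \ge\ \tfrac\theta2G(w),
\end{aligned}
$$
where the last line uses Lemma 3(1). The root has $G\le1$. Hence a cell $w$ at depth $K$ whose ancestors are all active satisfies
$$I(w)^2\le m(w)I(w)\le(1-\theta/2)^K\le1/n.\tag{3}$$

*Step 2: errors add along a single path.* Fix $c\in[0,1]$ and let
$$\Delta_c(w)=\mathbf E[w(\eta-c)^+]-\max_a\mathbf E[a(\eta-c)],$$
where $a$ ranges over sums of initial segments of the leaves below $w$. The choices $a=0$ and $a=w$ give, for every cell,
$$\Delta_c(w)\le\min\big\{\mathbf E[w(\eta-c)^+],\ \mathbf E[w(c-\eta)^+]\big\}\le I(w).\tag{4}$$
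Here we use the first term if $c\ge p_w$ and the second otherwise.

If $w$ is active, Lemma 3(2) provides $c_0$ with
$$\mathbf E[w''(\eta-c_0)^+]+\mathbf E[w'(c_0-\eta)^+]\le2e(w)/\kappa.$$
When $c\ge c_0$, use the initial segments below $w'$. This gives
$$\Delta_c(w)\le\Delta_c(w')+\mathbf E[w''(\eta-c)^+]\le\Delta_c(w')+2e(w)/\kappa.$$
When $c<c_0$, use all of $w'$ followed by an initial segment below $w''$. This gives
$$\Delta_c(w)\le\Delta_c(w'')+\mathbf E[w'(c-\eta)^+]\le\Delta_c(w'')+2e(w)/\kappa.$$

Start at the root and apply these inequalities until an inactive cell is reached. Bound that cell by (4), using (3) if its depth is $K$. Writing $m_k$ for the masses of the cells on this path at depths $k<K$, we obtain
$$\Delta_c(\text{root})\le\frac{2(1+4L)}{\kappa s}\sum_km_k\,r(m_k\nu_k)+n^{-1/2}.\tag{5}$$
Note that $\Delta=\sup_c\Delta_c(\text{root})$.

*Step 3: summing the errors.* Regularity gives $m_kr(m_k\nu_k)\le r(\nu_k)$, and also $r(x/A)\le Ar(x)$ for $A\ge1$. Since $K=O(\ell)$ and $\nu_k\ge n/(C\ell^3)$, the sum in (5) is $O(\ell\,r(n/\ell^3))$. This is the bound needed for (a).

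For (b), choose $\zeta>0$ with $\Psi(1,\zeta)<\Psi_0$ and $\Psi(\zeta,1)<\Psi_0$. An active split has $\Psi(u,v)>\Psi_0$, so $u,v>\zeta$. Since $p_w\in[b,1-b]$, each child receives at least a fraction $b\zeta$ of the mass. Thus $m_k\le(1-b\zeta)^k$. With $n'=n/\ln(1/\delta)$, we have $n'\ge\nu_k\ge n'/(C(k+1)^3)$. Therefore
$$\sum_km_k\,r(m_k\nu_k)\le C\,r(n')\sum_{k\ge0}(1-b\zeta)^{(1-\alpha)k}(k+1)^{3\alpha}=O(r(n')).$$

Lemma 5 now bounds $U_D$, and the remaining claims follow from (2) and Lemma 2. The square-root terms are absorbed because $r(x)\ge x^{-1/2}$ for $x\ge1$. If the argument of $r$ in $\epsilon_n$ is below 1, then $r\ge1$ there and the claims are trivial. $\square$

## 4 Optimality of Plug-in Algorithms for AM, G-Mean, H-Mean and Q-Mean

### 4.1 The means are equally hard

**Corollary 6.** On any model, a regular rate achieved by any learner for one of the AM, G-Mean and H-Mean is achieved for all three, up to logarithmic factors, by Algorithm 1 with a single estimate.

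If $\eta\in[b,1-b]$ throughout the model for some $b>0$, the same holds with the Q-Mean included. In that case a rate $O(n^{-\alpha})$, $0<\alpha\le1/2$, for the G-Mean, H-Mean or Q-Mean transfers to all four means with only a constant-factor loss.

*Proof.* All four measures satisfy (A3) with $u_0=1/2$. They satisfy (A1) with $\psi=1/4$ and $L=2$, since their partial derivatives are at most 2 wherever $\Psi\ge1/4$.

For the first three, $\Psi_0=1/2$. On $\{\Psi\ge1/2\}$, the partial derivatives are at least $1/2$ for the AM, $1/4$ for the G-Mean and $1/8$ for the H-Mean. This gives (A2).

For the Q-Mean, $\Psi\ge\Psi_0=3/4$ implies $u,v\ge1/4$. If $\eta\in[b,1-b]$, an attainable pair satisfies
$$1-u\ge\mathbf E[\eta(1-h)]\ge b(1-p)v\ge b^2v,$$
and likewise $1-v\ge b^2u$. So (A2) holds with $\kappa=b^2/4$.

Finally, the G-Mean, H-Mean and Q-Mean satisfy $\Psi(1,0)=\Psi(0,1)<\Psi_0$. Apply Theorem 1 with $\delta=1/6$. $\square$

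The corollary concerns the estimate built by Algorithm 2. It does not say that every probability estimator gives an optimal plug-in rule.

### 4.2 The minimax exponent of an arbitrary class

In this subsection $\mathcal X$ is countable, which avoids questions of measurability. Say that $\mathcal F$ *shatters* a finite set $T$ *at* $(c,\gamma)$ if, for every $B\subseteq T$, some $\eta\in\mathcal F$ is at least $c+\gamma$ on $B$ and at most $c-\gamma$ on $T\setminus B$. Let $d(c,\gamma)$ be the supremum of the sizes of such sets. Define
$$V(\gamma)=1+\sup_{c\in(0,1)}c(1-c)\,d(c,\gamma),\qquad \lambda(\mathcal F)=\limsup_{\gamma\to0}\frac{\ln V(\gamma)}{\ln(1/\gamma)}\in[0,\infty].$$
The *minimax exponent* of $\Psi$ is the supremum of the $\alpha\in[0,1/2]$ for which some learner has $\Psi$-rate $O(n^{-\alpha})$ on $\mathcal D(\mathcal F)$.

**Theorem 7 (Minimax exponent).** For every nonempty class $\mathcal F$ on a countable domain, the AM, G-Mean and H-Mean have minimax exponent
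$$\frac1{2+\lambda(\mathcal F)}.$$
Every smaller exponent is achieved by Algorithm 1 with a suitable estimator. The same holds for the Q-Mean if $\mathcal F$ is uniformly bounded away from 0 and 1.

**Lemma 8 (Learning one level).** For all $c\in[0,1]$ and $\gamma\in(0,1/2]$, some learner using $2n$ examples has, on all of $\mathcal D(\mathcal F)$, expected $\mathrm{reg}_c$ at most
$$5\gamma+C\,\frac{V(\gamma)\ln^2(2n)}{\gamma n}.$$

**Lemma 9 (Lower bound).** Let $0<\alpha<1/2$. Suppose that an estimator achieves $U_D\le An^{-\alpha}$ with probability at least $2/3$, for all $n$ and all $D\in\mathcal D(\mathcal F)$. Then $V(\gamma)=O\big(\gamma^{2-1/\alpha}\ln^4(1/\gamma)\big)$ as $\gamma\to0$.

*Proof of Theorem 7.* Let $\lambda(\mathcal F)<\lambda'<\infty$. Estimate $p$ by a sample mean $\widehat p$, and apply Lemma 8 to fresh data with $c=\widehat p$ and $\gamma=\frac12n^{-1/(2+\lambda')}$. By (1),
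$$R^{\mathrm{AM}}_D[h]=\tfrac12\mathrm{reg}_p[h]\le\tfrac12\big(\mathrm{reg}_{\widehat p}[h]+|\widehat p-p|\big).$$
Markov's inequality gives the AM-rate $O(n^{-1/(2+\lambda')}\ln^2(2n))$. Theorem 1 converts this learner into a plug-in algorithm for all four means, with any exponent below $1/(2+\lambda')$.

Conversely, suppose that one of the measures has rate $O(n^{-\alpha})$ with $0<\alpha\le1/2$. By Theorem 1, the hypothesis of Lemma 9 holds for every positive $\alpha'<\alpha$. Hence $\lambda(\mathcal F)\le1/\alpha-2$. $\square$

For example, nondecreasing functions on $\mathbb Q$ have $d(c,\gamma)\le1$, so the exponent is $1/2$. Their minimax $L_1$ estimation rate is the classical $n^{-1/3}$. Thus the $L_1$ error can overstate the regret of a plug-in rule by a polynomial factor, while $U_D$ gives the correct exponent.

## 5 Necessity of Probability Estimation for Measures that are Monotonic in TPR and TNR

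For $0<t\le1/2$, let $T_t$ be the triangle with vertices $(1,0)$, $(0,1)$ and $(\frac12+t,\frac12+t)$. The function
$$g(t)=\max_{T_t}\Psi-\Psi_0$$
records how much $\Psi$ rewards weakly informative features.

**Theorem 10 (Characterization).** Let $\Psi$ be a monotone measure.

**(a)** Every $L_1$-estimable model is $\Psi$-learnable. The converse holds for all models if and only if $g(t)>0$ for every $t\in(0,1/2]$.

**(b)** Suppose that $\Psi$ is semialgebraic and satisfies (A1) but not (A3). Then there are exponents $0<\alpha'<\alpha<1/2$ and a model with $\Psi$-rate $O(n^{-\alpha})$ on which no estimator uniformly achieves $U_D=O(n^{-\alpha'})$ with probability $2/3$.

So among semialgebraic measures satisfying (A1) and (A2), condition (A3) is exactly what Theorem 1(a) needs. The distinction can be delicate. For $\Psi=au+(1-a)v$ with $a\in[0,1]$, estimation is necessary if and only if $a=1/2$.

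**Lemma 11 (Weakly informative features).** If $0<p<1$ and $J^*>0$, then $\mathcal P^{\Psi,*}_D\ge\Psi_0+g(J^*/4)$. If $|\eta-\frac12|\le\gamma\le\frac18$, then $\mathcal P^{\Psi,*}_D\le\Psi_0+g(4\gamma)$.

*Proof of Theorem 10.* We use the following standard example twice. Let the marginal be uniform on at least $2n$ points, and let $\eta=\frac12\pm\gamma$ with independent fair signs. A sample of size $n$ misses at least half the points. With probability at least $1/2$, any estimator gets at least half of the unseen signs wrong, and then
$$\mathbf E|\widehat\eta-\eta|\ge U_D[\widehat\eta]\ge\gamma/4.\tag{6}$$

**(a)** Let the model be $L_1$-estimable. Distributions with $p(1-p)\le\epsilon$ have scaled regret $O(\epsilon)$ for every classifier. On the others, Algorithm 1 has uniformly vanishing regret, by (2), the estimates (8) and (9) in the proof of Lemma 2, and uniform continuity of $\Psi$.

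Suppose that $g(t)=0$ for some $t$. Let $\mathcal F$ consist of all functions from $\mathbb N$ to $\{\frac12\pm\frac t4\}$. By Lemma 11, a fixed constant classifier is optimal throughout $\mathcal D(\mathcal F)$. By (6), this model is not $L_1$-estimable.

Now suppose that $g>0$ and that $\mathcal D$ is $\Psi$-learnable. Fix a small $\epsilon>0$. If $I_D\ge\epsilon$, then (1) gives $p(1-p)\ge\epsilon$ and $J^*\ge4\epsilon$. By Lemma 11, a fixed sample size gives $\mathcal P^\Psi_D[h]\ge\Psi_0+g(\epsilon)/2$ with probability at least $2/3$. Monotonicity and uniform continuity then give $\mathbf E[(\eta-p)h]\ge\zeta$, for some $\zeta>0$ depending only on $\Psi$ and $\epsilon$.

Grow a tree of depth $K=\lceil1/(\epsilon\zeta^2)\rceil$. Choose each split among repeated runs of the learner, by empirical covariance with $y$ on fresh data. With enough examples, uniformly over $\mathcal D$, the following holds with probability at least $1-\epsilon$: every cell at depth below $K$ with $m(w)\ge\epsilon2^{-K}$ and $I(w)\ge\epsilon m(w)$ is split with covariance at least $\zeta/2$ under $D_w$.

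Consider $W=\sum_w\mathbf E[w(\eta-p_w)^2]\le1$, summed over the current leaves. A split that has covariance $\chi$ and sends a fraction $q$ to the left reduces $W$ by $m(w)\chi^2/(q(1-q))\ge4m(w)\chi^2$. The cells excluded above contribute at most $3\epsilon$ to $W$. So while $W>4\epsilon$, the other cells have total mass at least $\epsilon$, and one level reduces $W$ by at least $\epsilon\zeta^2$.

At depth $K$ we therefore have $W\le4\epsilon$. By Jensen's inequality, $\sum_wp_ww$ is within $2\sqrt\epsilon$ of $\eta$ in $L_1$. Estimating the at most $2^K$ numbers $p_w$ from fresh data completes the proof.

**(b)** Let $(u_t,v_t)$ maximize $\Psi$ on $T_t$. As $t\to0$, every limit point maximizes $\Psi$ on the line $u+v=1$. Since (A3) fails, $\min(u_t,v_t)\to0$. On $T_t$ we have $u+v-1\le4t\min(u,v)$, so (A1) gives $g(t)=o(t)$. The function $g$ is semialgebraic. Its Puiseux expansion therefore gives $g(t)=O(t^{1+\mu})$ for some $\mu>0$.

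Fix an integer $a>2+2/\mu$. For each $\gamma=2^{-j}$ with $j\ge3$, take a separate block of $\gamma^{-a}$ points. Let $\mathcal D$ consist of all distributions supported on a single block, with $\eta\in\{\frac12\pm\gamma\}$ there. This is a model, and one example identifies the block.

The best constant classifier has regret $O(\gamma^{1+\mu})$, by Lemma 11. The empirical label frequencies have expected $L_1$ error $O(\sqrt{\gamma^{-a}/n})$, so Lemma 2 gives a classifier with regret of that order. Using whichever bound is smaller yields the rate $O(n^{-\alpha})$, where
$$\alpha=\frac{1+\mu}{a+2+2\mu}>\frac1a.$$
On the smallest block with at least $2n$ points, (6) gives $U_D=\Omega(n^{-1/a})$. Take any $\alpha'\in(1/a,\alpha)$. $\square$

## 6 A Converse for the F$_\beta$-measure

In the convention of [1],
$$\mathcal P^{F_\beta}_D[h]=\frac{(1+\beta^2)\,\mathbf E[\eta h]}{p+\beta^2\mathbf Eh}.$$
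For $p>0$, the function $\Lambda_D(c)=\beta^2\mathbf E(\eta-c)^+-cp$ is continuous and decreases with slope at most $-p$. Its unique root $c^*\in(0,1)$ is the optimal threshold [7, 22]. Indeed, $\mathbf E[\eta h]=c^*(\mathbf Eh+p/\beta^2)-\mathrm{reg}_{c^*}[h]$, and so
$$\mathrm{reg}_{c^*}[h]\le\mathcal P^{F_\beta,*}_D-\mathcal P^{F_\beta}_D[h]=\frac{(1+\beta^2)\,\mathrm{reg}_{c^*}[h]}{p+\beta^2\mathbf Eh}\le\frac{1+\beta^2}{p}\,\mathrm{reg}_{c^*}[h].\tag{7}$$
When $\eta\equiv q>0$, the root is $\varphi(q)=\beta^2q/(\beta^2+q)$.

Full estimation is not necessary for this measure. If $\eta\ge\varphi(1)$, then $h\equiv1$ is optimal for F$_\beta$. Similarly, if $\eta\ge1/2$, then $h\equiv1$ is optimal for G-TP/PR, because $(\mathbf E[\eta h])^2/\mathbf Eh$ does not decrease as $h$ moves towards 1. On an infinite domain neither class is $L_1$-estimable, by the argument for (6).

For F$_\beta$, however, only the top of the range of $\eta$ can be ignored. Let
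$$q_\epsilon=\max\{q:\mathbf P(\eta\ge q)\ge\epsilon\},\qquad\tau_\epsilon(D)=\varphi(q_\epsilon).$$

**Theorem 12 (What the F$_\beta$-measure requires).** For any class $\mathcal F$ and any $\beta>0$, the following are equivalent.

**(a)** $\mathcal D(\mathcal F)$ is F$_\beta$-learnable.

**(b)** For every $\epsilon\in(0,1)$, there is an estimator with a fixed sample size such that, for all $D\in\mathcal D(\mathcal F)$, with probability at least $1-\epsilon$,
$$\mathbf E\big|\min(\widehat\eta,\tau)-\min(\eta,\tau)\big|\le\epsilon,\qquad\text{where }\tau=\tau_\epsilon(D).$$

When (b) holds, Algorithm 1 with these estimators is a learner for (a).

Since $q-\varphi(q)\le q^2/\beta^2$, the ignored range is of second order when the class probabilities are small.

The following lemma moves the learner's threshold by adding point masses at two sample points and guessing their label distributions.

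**Lemma 13 (Moving the threshold).** Suppose that (a) holds. Let $0<\xi\le\epsilon<1$, and let $\Gamma\subset[0,1]$ be finite. There is a procedure that returns a list of classifiers, with sample size and list size independent of $D$, and that has the following property. If $\tau_\epsilon(D)\ge\xi$, then with probability at least $1-\xi$ the list contains, for every $c\in\Gamma$ with $c\le\tau_\epsilon(D)$, a classifier with $\mathrm{reg}_c\le4\xi$.

*Proof of Theorem 12.* **(a) implies (b).** Choose $\gamma\le\epsilon/4$ with $1/\gamma$ an integer. Put $\Gamma=\{0,\gamma,\dots,1\}$ and $\xi=\epsilon\gamma^2/40$. If $\tau<\xi$, every estimate satisfies (b), so assume $\tau\ge\xi$.

For each $c\in\Gamma$, select from the list of Lemma 13 a classifier $h_c$ that maximizes the mean of $(y-c)h(x)$ on a large fresh sample. With probability at least $1-2\xi$, we have $\mathrm{reg}_c[h_c]\le5\xi$ at all grid points $c\le\tau$. Let $\widehat\eta(x)$ be the smallest $c\in\Gamma$ with $h_c(x)<1/2$, or 1 if there is none.

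Call $x$ *bad* if, at some grid point $c\le\tau$, either

- $\eta(x)\ge c+\gamma$ and $h_c(x)<1/2$, or
- $\eta(x)\le c-\gamma$ and $h_c(x)\ge1/2$.

Each grid point contributes mass at most $10\xi/\gamma$. So the bad instances have mass at most $20\xi/\gamma^2=\epsilon/2$.

Consider any other $x$. If $\widehat\eta<\tau$, then $\eta<\widehat\eta+\gamma$. If $\eta+2\gamma\le\tau$, then $\widehat\eta\le\eta+2\gamma$. Thus the two truncated values differ by at most $2\gamma\le\epsilon/2$, which proves (b).

**(b) implies (a).** We may assume $p\ge\sqrt\epsilon$, since otherwise every classifier has scaled regret at most $\sqrt\epsilon$. Instances with $\eta\le q_\epsilon$ contribute a nonpositive amount to $\Lambda_D(\tau)$, and $\mathbf P(\eta>q_\epsilon)\le\epsilon$. Hence $\Lambda_D(\tau)\le\beta^2\epsilon$, and so $c^*\le\tau+\beta^2\sqrt\epsilon$.

Let $c=\min(c^*,\tau)-\sqrt\epsilon$. If $c<0$, then $h\equiv1$ has $\mathrm{reg}_{c^*}\le c^*=O(\sqrt\epsilon)$.

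Otherwise take $h=\mathbf 1(\widehat\eta>c)$. Outside a set of mass at most $\sqrt\epsilon$, the truncated values differ by less than $\sqrt\epsilon$. There, $h\ne\mathbf 1(\eta>c)$ forces $|\min(\eta,\tau)-c|<\sqrt\epsilon$. This implies $\eta<\tau$, and hence $|\eta-c|<\sqrt\epsilon$. So $\mathrm{reg}_c[h]\le2\sqrt\epsilon$ and $\mathrm{reg}_{c^*}[h]=O(\sqrt\epsilon)$.

In either case, (7) shows that one of the rules considered by Algorithm 1 has scaled regret $O(\sqrt\epsilon)$. By (10) in the Appendix, empirical selection adds $O(n^{-1/2})$ with probability at least $5/6$. Let $\epsilon$ tend to 0 slowly with $n$. $\square$

## 7 Conclusions

For the AM, G-Mean and H-Mean, on families closed under reweighting, no method improves on the best plug-in algorithm by more than logarithmic factors at any regular rate. The reduction preserves polynomial running time. The qualitative converse holds for exactly those monotone measures that reward arbitrarily weak information, and for the F$_\beta$-measure under arbitrary marginals it holds below an explicit cut-off.

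Our results concern worst-case scaled regret and do not cover rates faster than $n^{-1/2}$. We leave open whether the logarithmic factors in Theorem 1(a) are needed, and what the analogue of Theorem 12 is for G-TP/PR.

## Appendix: Complete Proofs for Lemmas

We use three known results.

- **DKW inequality [24].** The empirical distribution function of $n$ iid real variables is uniformly within $\xi$ of the true one, except with probability at most $2e^{-2n\xi^2}$.
- **Disambiguation lemma [20].** Consider a class of partial $\{0,1\}$-valued functions on at most $m$ points, where $m\ge2$. Suppose that it realizes all $\{0,1\}$-patterns on no set of more than $d$ points. Then there is a set $H$ of total functions, with $\ln|H|\le C(d+1)\ln^2m$, that contains an extension of every member of the class.
- **Fano's inequality for approximate recovery.** Suppose that every fixed guess of a random variable succeeds with probability at most $\pi_0<1$. Then a guess based on data with mutual information $\mathcal I$ about the variable succeeds with probability at most $(\mathcal I+\ln2)/\ln(1/\pi_0)$.

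### A.1 Proof of Lemma 2

Write $U=U_D[\widehat\eta]$ and let $h$ be any classifier. Choose $c,\pi\in[0,1]$ so that $f=\mathbf 1(\widehat\eta>c)+\pi\mathbf 1(\widehat\eta=c)$ has $\mathbf Ef=\mathbf Eh$.

We have $\mathrm{reg}_c[\mathbf 1(\widehat\eta\ge c)]\le U$. For $c>0$ this follows by letting thresholds increase to $c$, and for $c=0$ the regret is zero. Since the regret is affine, $\mathrm{reg}_c[f]\le U$. Hence $\mathbf E[(\eta-c)(f-h)]\ge-U$, and so $\mathbf E[\eta f]\ge\mathbf E[\eta h]-U$.

Round $\pi$ down to the grid. The resulting rule satisfies $\mathbf Ef\le\mathbf Eh$ and
$$\mathbf E[\eta f]\ge\mathbf E[\eta h]-U-\tfrac1n,\qquad \mathbf E[(1-\eta)(1-f)]\ge\mathbf E[(1-\eta)(1-h)]-U.\tag{8}$$

By the DKW inequality, with probability at least $1-\delta$, the sample means of $y$, $yf$ and $(1-y)(1-f)$ are within $\xi=C\sqrt{\ln(1/\delta)/n}$ of their expectations for all threshold rules $f$. Let $\widehat u,\widehat v$ be the empirical TPR and TNR. The identity
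$$p(\widehat u-u)=(\widehat p\,\widehat u-pu)+\widehat u(p-\widehat p),$$
together with its analogue for $v$, gives
$$|\widehat u-u|+|\widehat v-v|\le\frac{2\xi}{p(1-p)}.\tag{9}$$

An empirical maximizer of $\Phi$ also maximizes the empirical $\Phi^+$. By (8) and (9), the true value of $\Phi^+$ at the output is at least $\mathcal P^{\Phi,*}_D-\rho$, where
$$\rho=\frac{L(U+1/n+4\xi)}{p(1-p)}.$$
If $\rho<\Phi_0-\psi$, this value exceeds $\psi$. It then equals the value of $\Phi$, and the regret is at most $\rho$. Otherwise the regret is at most $\max\Phi-\min\Phi\le C_\Phi\rho$.

For F$_\beta$, inequality (8) and $\mathbf Ef\le\mathbf Eh$ show that $f$ loses at most $(1+\beta^2)(U+1/n)/p$ relative to $h$. The empirical value $\widehat F$ lies in $[0,1]$, and its numerator and denominator each have error $O((1+\beta^2)\xi)$. The true denominator is at least $p$. So the argument for (9) gives
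$$p\,\big|\widehat F-\mathcal P^{F_\beta}_D[f]\big|=O\big((1+\beta^2)\xi\big)\tag{10}$$
for all threshold rules $f$. The claim follows. $\square$

### A.2 Proof of Lemma 3

Let $h^*=\mathbf 1(\eta>p)$, which attains $J^*$, and let $v^*$ be its TNR. The classifier $sh^*+u_0-s(1-v^*)$ takes values in $[0,1]$ and attains the pair $(u_0+sJ^*,1-u_0)$. By (A2) and (A3),
$$\mathcal P^{\Psi,*}_D\ge\Psi_0+\kappa sJ^*.$$
The hypotheses and (1) now give $\Psi^+(u,v)>\Psi_0+\kappa sJ^*/2$. In particular $\Psi(u,v)=\Psi^+(u,v)>\Psi_0$, and monotonicity gives $u+v>1$.

By (A1),
$$\Psi^+(u,v)\le\Psi^+(u,1-u)+LJ[h]\le\Psi_0+LJ[h].$$
So $J[h]\ge\theta J^*$, which is the first claim.

For the second, suppose that $p\le1/2$. Choose $f=\mathbf 1(\eta>c_0)+\pi\mathbf 1(\eta=c_0)$ with TNR equal to $v$, and let $u'$ be its TPR. Then
$$\mathrm{reg}_{c_0}[h]=\mathbf E[(\eta-c_0)(f-h)]=(1-c_0)\,p\,(u'-u).$$
If $c_0=1$, this is zero. Otherwise $u'\ge u$, and (A2) gives $\kappa(u'-u)\le e/(p(1-p))$. Hence $\mathrm{reg}_{c_0}[h]\le e/(\kappa(1-p))\le2e/\kappa$.

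If $p>1/2$, match the TPR instead. Then $\mathrm{reg}_{c_0}[h]=c_0(1-p)(v'-v)$, and the same argument applies. $\square$

### A.3 Proof of Lemma 4

Condition on the tree down to depth $k$. Fix a cell at that depth with mass $m$ and $m\nu_k\ge1$, and write $t=t_k$. Then $n_k\ge8t\nu_k$.

By the Chernoff bound, $N\ge mn_k/2$ except with probability at most $e^{-mn_k/8}\le e^{-t}$. In that case $j\ge\lfloor2m\nu_k\rfloor\ge m\nu_k\ge1$, so the cell is split.

Given $N$, the examples in the cell are iid from $D_w\in\mathcal D$. Except with probability at most $3^{-t}$, one of the $t$ candidates has scaled regret at most $r(j)$.

At least $tj$ examples remain for validation. By Hoeffding's inequality, the $2t+1$ sample means needed for (9) all have error at most $j^{-1/2}$, except with probability at most $2(2t+1)e^{-2t}\le3e^{-t}$. By (9) and (A1), selection then costs at most $4Lj^{-1/2}\le4Lr(j)$ in the scaled value of $\Psi^+$. Since $r(j)\le r(m\nu_k)$, the stated bound holds for this cell.

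The total failure probability is at most $\sum_{k\ge0}2^k\cdot5e^{-t_k}\le\delta/2$. $\square$

### A.4 Proof of Lemma 5

Write $a_j=w_1+\dots+w_j$. Then $\mathbf E[(y-c)\mathbf 1(Z\le j)]=\mathbf E[(\eta-c)a_j]$. By the DKW inequality, with probability at least $1-\delta/2$, the empirical versions have error at most $\xi=C\sqrt{\ln(1/\delta)/n}$ for all $c$ and $j$. So every empirical maximizer $j$ at $c$ has $\mathrm{reg}_c[a_j]\le\Delta+2\xi$.

Increasing $c$ subtracts a nondecreasing function of $j$ from the objective, so $j(c)$ is nonincreasing. For $c<1$, it follows that $\{i:z_i>c\}=\{1,\dots,j(c+)\}$. By continuity, the right limit $j(c+)$ is a maximizer at $c$. For $c=1$ the set is empty, and $j=0$ is a maximizer. In both cases $a=\sum_{i:z_i>c}w_i$ has $\mathrm{reg}_c[a]\le\Delta+2\xi$.

By the definition of the median, $\mathbf 1(\widehat\eta>c)\le2a$ and $\mathbf 1(\widehat\eta\le c)\le2(1-a)$. Hence $\mathrm{reg}_c[\mathbf 1(\widehat\eta>c)]\le2\,\mathrm{reg}_c[a]$. $\square$

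### A.5 Proof of Lemma 8

If $c<\gamma$ or $c>1-\gamma$, a constant classifier has regret at most $\gamma$. Otherwise $\sigma^2:=c(1-c)\ge\gamma/2$. We may assume $V(\gamma)<\infty$.

Each member of $\mathcal F$ defines a partial function, equal to 1 where it is at least $c+\gamma$ and to 0 where it is at most $c-\gamma$. For every set $T$ of at most $2n$ points, fix an ordered disambiguation $H_T$ of these functions on $T$, with
$$\ln|H_T|\le B:=C(d(c,\gamma)+1)\ln^2(2n).$$

The learner holds labeled examples $(x_i,y_i)_{i\le n}$ and further instances $x'_2,\dots,x'_n$. To classify a new instance $x'_1$, it forms the set $T$ of all these instances. It selects the first $\widehat h\in H_T$ that maximizes $\sum_i(y_i-c)h(x_i)$, and predicts $\widehat h(x'_1)$.

Put
$$f_h(x,y)=(y-c)\big(\mathbf 1(\eta(x)>c)-h(x)\big),\qquad g_h(x)=\mathbf E[f_h\mid x]\in[0,1].$$
By exchangeability of the $x'_i$, the learner's expected regret is $\frac1n\mathbf E\sum_ig_{\widehat h}(x'_i)$.

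*Label noise.* Condition on all the instances. Since $\mathbf E[(y-c)^2\mid x]=\sigma^2+(\eta-c)(1-2c)$, we have $\mathbf E[f_h^2\mid x]\le\sigma^2+g_h$. Let $z=\gamma/(4\sigma^2)\le1/2$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives
$$\mathbf E\big[e^{z(g_h/2-f_h)}\mid x\big]\le e^{z^2\sigma^2}.$$
Consequently
$$\mathbf E\max_{h\in H_T}\sum_i\big(\tfrac12g_h(x_i)-f_h(x_i,y_i)\big)\le B/z+nz\sigma^2.$$
The function $\widehat h$ minimizes $\sum_if_h(x_i,y_i)$. Also, $H_T$ contains an extension of the partial function of the true $\eta$, and this extension has $g_h\le\gamma$. So
$$\mathbf E\sum_ig_{\widehat h}(x_i)\le2\big(n\gamma+B/z+nz\sigma^2\big).$$

*New instances.* Now condition on the unordered pairs $\{x_i,x'_i\}$, which determine $H_T$. If $g_h$ takes the values $a,b$ on the $i$th pair, then $Y_i=g_h(x'_i)-2g_h(x_i)$ has mean $-(a+b)/2$ and second moment at most $5(a+b)/2$. Thus $\mathbf Ee^{Y_i/5}\le1$. The $Y_i$ are independent, so $\mathbf E\max_h\sum_iY_i\le5B$.

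Combining the two bounds, the expected regret is at most
$$4\gamma+\frac{4B}{zn}+4z\sigma^2+\frac{5B}n\le5\gamma+\frac{26\sigma^2B}{\gamma n}.$$
Finally, $\sigma^2(d(c,\gamma)+1)\le V(\gamma)$. $\square$

### A.6 Proof of Lemma 9

Let $T$ be shattered at $(c,\gamma)$, with $|T|=d\ge2$. The witnessing functions may take values far from $c$, which would make their labels too informative. We first pass to a subset on which their values have a single scale.

Let $Q=\lceil\log_2(1/\gamma)\rceil+1$. For $0\le i,j<Q$, put
$$B_i^-=c-[2^i\gamma,2^{i+1}\gamma),\qquad B_j^+=c+[2^j\gamma,2^{j+1}\gamma).$$
For each pair $(i,j)$, a function $\eta\in\mathcal F$ defines a partial function on $T$, equal to 0 where $\eta\in B_i^-$ and to 1 where $\eta\in B_j^+$. Let $d'$ be the largest size of a set shattered by one of these $Q^2$ partial classes.

Disambiguate each class. Take a witness $\eta$ for the shattering of $T$, and let $h_{ij}$ extend its partial functions. For $x\in T$, we have $\eta(x)>c$ if and only if there is a $j$ with $h_{ij}(x)=1$ for all $i$. So the array $(h_{ij})$ determines the witness's sign pattern. There are $2^d$ patterns, and hence
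$$d\le CQ^2(d'+1)\ln^2d.\tag{11}$$

Suppose that $d'\ge1$, attained by the pair $(i,j)$ on a set $T'$. Let $c'$ be the midpoint of $[c-2^i\gamma,\,c+2^j\gamma]\subseteq[0,1]$, and let $\gamma'\ge\gamma$ be half the length of this interval. The $2^{d'}$ witnesses satisfy $\gamma'\le|\eta-c'|\le3\gamma'$ on $T'$. Also $c'\ge c/2$ and $1-c'\ge(1-c)/2$.

Choose a witness uniformly at random, and use the uniform marginal on $T'$. Comparing with iid Bernoulli$(c')$ labels, the mutual information between the witness and $n$ examples is at most
$$\frac{9n\gamma'^2}{c'(1-c')}\le\frac{36n\gamma'^2}{c(1-c)}.$$

Take $n=\lceil(4A/\gamma')^{1/\alpha}\rceil$. With probability at least $2/3$ we have $U_D\le\gamma'/4$, and then $\mathbf 1(\widehat\eta>c')$ recovers at least three quarters of the signs. A fixed guess does so with probability at most $e^{-d'/8}$. Fano's inequality gives
$$\frac{d'}{12}\le\ln2+\frac{36n\gamma'^2}{c(1-c)}.$$
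Since $2-1/\alpha<0$ and $\gamma\le\gamma'\le1$, we obtain $c(1-c)(d'+1)=O(\gamma^{2-1/\alpha})$. This also holds when $d'=0$.

Substitute this into (11). Since $c(1-c)\ge\gamma/2$, we first get $\ln d=O(\ln(1/\gamma))$, and then $c(1-c)d=O(\gamma^{2-1/\alpha}\ln^4(1/\gamma))$. $\square$

### A.7 Proof of Lemma 11

Let $h^*$ attain $J^*$. For $a\in[0,1/2]$, the classifier $h^*/2+a$ has $J=J^*/2$. Its TPR is at most its TNR when $a=0$, and at least its TNR when $a=1/2$. So some $a$ attains $(\frac12+\frac{J^*}4,\frac12+\frac{J^*}4)$. By convexity all of $T_{J^*/4}$ is attainable, which proves the first claim.

If $|\eta-\frac12|\le\gamma$, then the likelihood ratio between the classes and its reciprocal are both at least $\big(\frac{1-2\gamma}{1+2\gamma}\big)^2\ge1-8\gamma$. Every attainable pair therefore satisfies $u+v-1\le8\gamma\min(u,v)$. Moreover,
$$T_t=\Big\{(u,v)\in[0,1]^2:\ 0\le u+v-1\le\tfrac{4t}{1+2t}\min(u,v)\Big\},$$
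and $\frac{4t}{1+2t}\ge2t$ for $t\le1/2$. So attainable pairs with $u+v\ge1$ lie in $T_{4\gamma}$. All other pairs have $\Psi\le\Psi_0$. $\square$

### A.8 Proof of Lemma 13

Let the given learner have rate $r(N)\to0$, and write $\tau=\tau_\epsilon(D)\ge\xi$. Put $h\equiv1$ in the list. It has $\mathrm{reg}_c\le1-p$, so we may assume $1-p>\xi$.

Draw a sample of instances. Let $q_+$ be the largest value of $\eta$ on it, and let $q_-$ be the smallest value on it that is at least $\xi$. For a sample size depending only on $\xi$, the DKW inequality shows that, with probability at least $1-\xi/2$,
$$q_+\ge q_\epsilon\ge\xi,\qquad\mathbf P(\xi\le\eta<q_-)\le\xi.$$
Condition on such a sample. Fix $c\in\Gamma$ with $c\le\tau$, and let
$$\bar c=\max(c,\varphi(q_-))\in[\varphi(q_-),\varphi(q_+)].$$

*An ideal mixture.* Consider the point masses at sample points with class probabilities $q_-$ and $q_+$. They have $\Lambda(\bar c)\le0$ and $\Lambda(\bar c)\ge0$ respectively. Since $\Lambda$ is linear in the marginal, some mixture $D_0$ of the two has $\Lambda_{D_0}(\bar c)=0$.

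For $0<\omega\le1/2$, let $D'=\omega D+(1-\omega)D_0\in\mathcal D(\mathcal F)$. Its prior satisfies $p'\ge\xi/2$ and $1-p'\ge\omega\xi$. Also $|\Lambda_{D'}(\bar c)|\le\omega(1+\beta^2)$. So its optimal threshold $c'$ satisfies
$$|c'-\bar c|\le2\omega(1+\beta^2)/\xi.$$

Run the learner on $N$ examples from $D'$. By (7), with probability at least $2/3$ its output $h$ has $\mathrm{reg}_{c'}\le2r(N)/(\omega\xi^2)$ under $D'$. Under $D$, it follows that
$$\mathrm{reg}_{\bar c}[h]\le\frac{2r(N)}{\omega^2\xi^2}+\frac{2\omega(1+\beta^2)}\xi\le\frac{\xi^3}{1+\beta^2}.$$
For the last step, choose $\omega$ small and then $N$ large, both independently of $D$.

If $c=\bar c$, this is enough. Otherwise $c<\bar c=\varphi(q_-)$, and $q_--\bar c\ge\xi^2/(1+\beta^2)$. We have $\mathbf E[(c-\eta)^+h]\le\mathrm{reg}_{\bar c}[h]$. Split the other term of $\mathrm{reg}_c[h]$ over the ranges $\eta<\xi$, $\xi\le\eta<q_-$ and $\eta\ge q_-$. This gives
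$$\mathrm{reg}_c[h]\le\mathrm{reg}_{\bar c}[h]+\xi+\xi+\frac{\mathrm{reg}_{\bar c}[h]}{q_--\bar c}\le4\xi.$$

*Simulating the mixture.* The procedure does not know $D_0$. It tries every pair of sample points, and every distribution on that pair times $\{0,1\}$ whose probabilities are multiples of $1/(24N)$. For each guess it mixes simulated examples with fresh examples from $D$, runs the learner, and adds the output to the list.

One guess is within total variation distance $1/(6N)$ of $D_0$. The sample it produces is within distance $1/6$ of an iid sample from $D'$, so that run succeeds with probability at least $1/2$. Repeat every run $\lceil\log_2(2|\Gamma|/\xi)\rceil$ times, and take a union bound over $\Gamma$. $\square$
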